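# Actor-Dimension Lower Bounds for Optimistic Policy Optimisation in Structured Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained learner must eventually deploy one policy, and that policy should be cheap to store. Recent last-iterate guarantees for structured Constrained MDPs (CMDPs) therefore pair an optimistic critic with a fixed log-linear actor, and charge their mismatch to an approximation error. It was not known how many actor features make this error small. We show that polynomially many do not suffice, even in exactly linear CMDPs with two actions. In dimension $d$, with polylogarithmic horizon and polynomially many episodes, the on-policy oracle conditions of Tran et al. (2026) require $\exp(\widetilde\Theta(\sqrt d))$ actor features. The lower bound covers every critic and every fitting rule, and a polynomial critic attains it. For their linear algorithm we prove failure of the iterates themselves. Its on-policy version needs $(d/\epsilon)^{\Theta(d)}$ actor features to reach accuracy $\epsilon$. Its off-policy version, with the prescribed tuning, needs a number proportional to the number of states, already in dimension five.

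## 1 Introduction

Constrained Markov decision processes (CMDPs) model an agent that seeks reward subject to safety or resource requirements (Altman, 1999). In applications the output of training is a single controller. Its guarantees should concern that controller, and its size should not grow with the state space.

Regularised primal-dual methods provide the first property. Ding et al. (2023) proved last-iterate convergence with exact evaluation, and Müller et al. (2024) added exploration in tabular models. Tran et al. (2026) address both properties in structured CMDPs. Building on Lin et al. (2026a), they compute an optimistic critic and project each policy update onto a fixed log-linear class with $d_{\rm a}$ features. Their final policy has error $\widetilde O(\epsilon+\epsilon_{\rm act}^{1/3})$, where $\epsilon_{\rm act}$ measures the loss in this projection.

The value of this guarantee depends on the size of the actor that makes $\epsilon_{\rm act}$ small. With exact evaluation in a $d$-dimensional linear CMDP, the $d$ model features already give $\epsilon_{\rm act}=0$. Tran et al. remark that bonuses and truncation may call for a larger actor, without quantifying this. One might expect quadratic features, or a better bonus, to close the gap.

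Our main observation is that a small linear class cannot confine an update to the explored states. An action preference created there leaks into unexplored states. Optimism forbids the critic to lower either action value at such a state, so it must raise one. The raised values enter the uncertainty at earlier stages, and the critic grows geometrically.

**Contributions.** We ask *how small a fixed log-linear actor can be if it must follow an optimistic critic*, and we obtain three results.

*First*, we bound the framework itself. Any on-policy instantiation whose master bound is nontrivial needs $\exp(\Omega(\sqrt{\min\{d,H\}}))$ actor features or that many episodes, where $H$ is the horizon. The critic and the fitting rule are arbitrary.

*Second*, we show that the exponent $\sqrt d$ is sharp. A polynomial critic meets all the oracle conditions with $\epsilon_{\rm act}=0$, using $\exp(\widetilde O(\sqrt d))$ features at polylogarithmic horizon and fixed accuracy.

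*Third*, we give two-stage examples on which least-squares fitting over a fixed coreset does not learn. For the algorithm of Tran et al., the required actor dimension is $(d/\epsilon)^{\Theta(d)}$ on-policy and $\Omega(|\mathcal S|)$ off-policy.

Their theorems are conditional on $\epsilon_{\rm act}$, and our results do not contradict them. Appendix A discusses earlier work, and Table A summarises the bounds. To our knowledge, these are the first lower bounds on the actor dimension required by optimism in linear MDPs.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\operatorname{sig}(t)=1/(1+e^{-t})$. The notation $\widetilde O,\widetilde\Theta$ hides polylogarithmic factors, and $G^\dagger$ is the pseudoinverse of $G$.

**Linear CMDPs.** A *template* consists of everything known to the learner:

- finite sets $\mathcal S$ and $\mathcal A$, a horizon $H$, and an initial state $s_1$;
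- thresholds $c\in[0,H]^I$ and a Slater margin $\xi\in(0,1]$;
- features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$.

A *linear CMDP on the template* has

$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h=\langle\phi,\upsilon_{r,h}\rangle,\qquad u_{i,h}=\langle\phi,\upsilon_{u_i,h}\rangle,$$

as in Jin et al. (2020). Rewards and utilities lie in $[0,1]$. Each vector $\upsilon$, and the vector of total variations of the coordinates of $\mu_h$, has Euclidean norm at most $\sqrt d$. Some policy satisfies $V_{u_i}^\pi\ge c_i+\xi$ for all $i$. The goal is to maximise $V_r^\pi$ subject to $V_{u_i}^\pi\ge c_i$, and $\pi^\star$ denotes a solution.

**Master algorithm.** An *instantiation* specifies actor features $\varphi:\mathcal S\times\mathcal A\to\mathbb R^{d_{\rm a}}$, a critic, a fitting rule, and parameters $K\ge2,N,\eta,\tau$. All of these may depend on the template. The features are fixed before any data are seen, and they define policies $\pi_h(a\mid s)\propto\exp\langle\varphi(s,a),\omega_h\rangle$.

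Take $0<\tau\le1$, $0<\eta\tau\le1$ and $\lambda_{\max}=2H\log(e|\mathcal A|)/\xi$. Starting from $\omega^1=0$ and $\lambda_1=0$, iteration $k<K$ has four steps.

1. Collect $N$ fresh trajectories of $\pi^k$ (on-policy), or add one trajectory to the stored data (off-policy).
2. Compute utility estimates $V_u^k$ and a critic $Q^k$ for the reward $\tilde r_k=r+\lambda_k^\top u+\tau\psi_k$, where $\psi_{k,h}=-\log\pi_h^k$.
3. Fit a log-linear policy $\pi^{k+1}$ to the ideal update $\widetilde\pi_h^{k+1}\propto\pi_h^k\exp(\eta Q_h^k)$.
4. Project $(1-\eta\tau)\lambda_k-\eta(V_u^k-c)$ onto $[0,\lambda_{\max}]^I$ to obtain $\lambda_{k+1}$.

Let $(\pi_\tau^\star,\lambda_\tau^\star)$ be a saddle point, over all policies and this box, of

$$V_r^\pi+\lambda^\top(V_u^\pi-c)-\tau\,\mathbb E_\pi\sum_h\log\pi_h(a_h\mid s_h)+\tfrac\tau2\|\lambda\|_2^2 .$$

**Oracle conditions.** Put $V_h^k=\mathbb E_{\pi_h^k}Q_h^k$ and $V_{H+1}^k=0$. An instantiation is *$(\beta,C,\epsilon_{\rm act},\delta)$-certified* if, in every linear CMDP on the template, the following hold with probability at least $1-\delta$ for all $k<K$ and all $h,s,i$.

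- **(i) Optimism:** $Q_h^k\ge\tilde r_{k,h}+P_hV_{h+1}^k$ pointwise.
- **(ii) Consistency:** $V_1^k(s_1)-V_{\tilde r_k}^{\pi^k}\le\beta$ and $|V_{u_i}^k-V_{u_i}^{\pi^k}|\le\beta$.
- **(iii) Boundedness:** $V_{u_i}^k\in[0,H]$ and $\sum_a\pi_h^k(a\mid s)e^{\eta Q_h^k(s,a)}Q_h^k(s,a)^2\le C$.
- **(iv) Projection:** $\mathrm{KL}(\pi_{\tau,h}^\star\|\pi_h^{k+1})-\mathrm{KL}(\pi_{\tau,h}^\star\|\widetilde\pi_h^{k+1})\le\eta\epsilon_{\rm act}$ at $s$.

These are the hypotheses of the master theorem of Tran et al. (2026, Section 3), with constants uniform in $k$ as in their on-policy analysis. That theorem bounds the reward gap and every constraint violation of $\pi^K$, with probability at least $1-\delta$, by

$$\mathrm{Err}=H^{3/2}\sqrt{2\bar\Phi}+\tfrac12\tau\lambda_{\max},\tag{1}$$

where

$$\bar\Phi=e^{-\eta\tau(K-1)}\Phi_0+\frac1\tau\Big[\frac\eta2(HC+G_\tau^2)+(1+I\lambda_{\max})\beta+H\epsilon_{\rm act}\Big].$$

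Here $G_\tau=\sqrt I(H+\tau\lambda_{\max})$, and $\Phi_0=H\log|\mathcal A|+\lambda_{\max}^2/8$ bounds their initial potential.

**The linear instantiation.** At the last stage, the *elliptical critic* of Tran et al. returns

$$Q_H^k=Q_r^k+\lambda_k^\top Q_u^k+\tau\psi_{k,H},\tag{2}$$

$$Q_r^k=\mathrm{Truncate}_{[0,1]}\big(\langle\phi,\widehat\theta\rangle+\alpha\|\phi\|_{\Sigma^{-1}}\big).\tag{3}$$

Here $\Sigma$ is the identity plus the stage-$H$ Gram matrix, $\widehat\theta$ is the ridge estimate, and $Q_u^k$ is defined likewise. Their radii satisfy $\alpha\ge d$ on-policy and $\alpha\ge\sqrt{d^2+d_{\rm a}}$ off-policy.

Their *coreset fit* uses a fixed weighted set $(\mathcal D_{\rm exp},\rho_{\rm exp})$ of triplets $(s,a,a')$. It chooses $\omega_h^{k+1}$ to minimise

$$\sum_{\mathcal D_{\rm exp}}\rho_{\rm exp}\cdot\big(\langle\Delta\varphi,\omega-\omega_h^k\rangle-\eta\,\Delta Q_h^k\big)^2,\tag{4}$$

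where $\Delta$ is the difference between actions $a$ and $a'$ at $s$. Every $\Delta\varphi$ is required to lie in the range of the weighted Gram matrix.

## 3 Actor Dimension of the Master Algorithm

In this section the critic and the fitting rule are unrestricted. They may be randomised, use all the data, and take unlimited time.

**Lower bound.** The oracle conditions force either the actor or the critic to be large.

**Theorem 1 (General lower bound).** *For every $d\ge13$ and $H\ge1$ there is a template with two actions, one constraint and $\xi=1$ that has the following property. Suppose an on-policy instantiation is $(\beta,C,\epsilon_{\rm act},\delta)$-certified, put $B=\sqrt{2C}$, and assume*

$$\beta\le1,\qquad\epsilon_{\rm act}\le\tfrac14,\qquad\delta\le1/d,\qquad\tau\le1/H,\qquad\eta B\le1.\tag{5}$$

*Then*

$$d_{\rm a}\ge\frac{2^{\ell}}{9(1+B)^2}\qquad\text{or}\qquad1+B\ge(4/3)^{J-1},$$

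*where*

$$\ell=\sqrt{\tfrac16\Big\lfloor\frac{d-5}8\Big\rfloor},\qquad J=\Big\lfloor\frac{H-1}{\lceil\log_2(8NH)\rceil}\Big\rfloor .$$

Apart from the confidence level, all of (5) follows from $\mathrm{Err}\le1/2$. The theorem uses only the projection condition (iv). It therefore covers state-dependent baselines, coresets chosen from the data, and any other way of selecting $\omega^{k+1}$.

**Upper bound.** With a separate batch for each stage, a truncated critic is an $\widetilde O(\sqrt d)$-Lipschitz function of two scalar summaries of $\phi$. Replacing it by a polynomial that lies slightly above it preserves optimism and removes the projection error.

**Theorem 2 (Polynomial critic).** *Fix a template and $\beta,\delta\in(0,1)$. Put $S=2+I\lambda_{\max}+\tau\log|\mathcal A|$ and suppose $\eta HS\le1/4$. There is a $(\beta,O(H^2S^2),0,\delta)$-certified on-policy instantiation with*

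$$N=\widetilde O\big(d^2H^5S^2/\beta^2\big),\qquad\log d_{\rm a}=\widetilde O\big(\sqrt d\,H^2S/\beta\big).$$

Together, the two theorems determine the exponent.

**Corollary 3 (Sharp dependence on $d$).** *Consider certified on-policy instantiations with $\delta=1/d$ and $\mathrm{Err}\le1/2$.*

*(a) On the template of Theorem 1, each of them satisfies*

$$\max\{d_{\rm a},NK\}\ge\exp\big(\Omega(\sqrt{\min\{d,H\}})\big).$$

*(b) Let $H=\lceil\log^3d\rceil$, $|\mathcal A|=2$ and $I=\xi=1$, and allow $NK\le d^3$ episodes. As $d\to\infty$, the least sufficient actor dimension, in the worst case over templates, is $\exp(\widetilde\Theta(\sqrt d))$.*

## 4 Last-Iterate Failure for Linear CMDPs

Section 3 limits what the master theorem can certify. We now show that the coreset fit (4) actually fails, in both sampling modes. Given a target accuracy $\epsilon$, define the *capacity* of the fit by

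$$\mathfrak m=\min\big\{|\mathcal D_{\rm exp}|,\ 4\epsilon Td_{\rm a}\big\},\qquad T=\min\{\eta K,1/\tau\}.$$

Under the tuning $\tau=\Theta(\epsilon)$ of Tran et al., $\mathfrak m=O(d_{\rm a})$ whatever the number of episodes. We say that a run *fails* if

$$V_r^{\pi^\star}-V_r^{\pi^k}>\epsilon\qquad\text{for every }k\le K.$$

In that case every mixture of the iterates is also more than $\epsilon$-suboptimal. The templates in Theorems 4 and 5 have $H=2$, two actions, one constraint and $\xi=1$. Their hard instances are deterministic.

**Truncated critics.** Call a critic *truncated and $\delta$-optimistic* if it has two properties.

- Its last stage has the form (2), with $Q_r^k\le1$, and it returns $V_u^k\ge0$.
- In every linear CMDP on the template, with probability at least $1-\delta$, it has $Q_r^k\ge r_H$ for all $k$.

The linear oracle of Tran et al. is of this kind. So is their general-function oracle, when its classes contain the linear Bellman targets.

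**Theorem 4 (Any truncated optimistic critic).** *For $d\ge4$ and $0<\epsilon\le1/20$ there is a template with the following property. Combine any truncated $\delta$-optimistic critic with any coreset fit such that*

$$\mathfrak m<\max\big\{2,(20\epsilon)^{-1/2}\big\}^{\lfloor d/2\rfloor-1}.$$

*Then, in some linear CMDP on the template, the run fails with probability at least $1-d\delta/\sqrt\epsilon$.*

**The elliptical critic.** For the critic (3), the required capacity grows with the confidence radius.

**Theorem 5 (Elliptical critic).** *For every $d\ge4$ there are templates with arbitrarily many states that have the following property. Let $0<\epsilon\le1/64$ and $\alpha\ge\max\{4,\sqrt d\}$. Combine the elliptical critic with any coreset fit such that*

$$\mathfrak m<\min\Big\{\frac{|\mathcal S|}2,\ \Big(\frac{\alpha}{64\,\epsilon\sqrt d}\Big)^{d-3}\Big\}.$$

*Then, in some linear CMDP on the template, the run fails with probability one.*

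**Corollary 6 (On- and off-policy actor dimension).** *Let $0<\epsilon\le1/64$, and run the linear instantiation with its prescribed radii on a template of Theorem 5. Suppose that in every linear CMDP on the template it avoids failure with positive probability.*

*(a) On-policy, if $|\mathcal S|$ is large enough, then*

$$d_{\rm a}\ge\frac{\tau}{4\epsilon}\Big(\frac{\sqrt d}{64\epsilon}\Big)^{d-3}.$$

*(b) Off-policy, if $d=5$ and $\tau\ge10^5\epsilon^3$, then*

$$d_{\rm a}\ge\frac{\tau}{8\epsilon}\,|\mathcal S|.$$

Part (b) comes from a feedback effect. A larger actor increases the off-policy radius, which narrows the region where the critic is informative, which in turn calls for a larger actor. For $\tau=\Theta(\epsilon)$ and small $\epsilon$, this ends only at $d_{\rm a}=\Omega(|\mathcal S|)$. The off-policy episode bound of Tran et al. grows linearly in $d_{\rm a}$, so on these templates it also scales with the number of states.

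Part (a) is matched by state aggregation.

**Proposition 7 (Aggregation suffices on-policy).** *Fix $H,I,\xi,\delta$, and let $\epsilon\le1/2$. Every two-action template admits actor features and a coreset with $\log d_{\rm a}=O(d\log(d/\epsilon))$ for which the on-policy linear instantiation has $\mathrm{Err}\le\epsilon$, with $\tau=\Theta(\epsilon)$ and $NK=\mathrm{poly}(d,1/\epsilon)$.*

A change of threshold makes the iterates in Theorem 5 infeasible as well as suboptimal; see Remark 10.

## 5 Conclusion

We quantified the cost of following an optimistic critic with a fixed log-linear actor. The on-policy oracle conditions cost $\exp(\widetilde\Theta(\sqrt d))$ features. The existing linear algorithm needs $(d/\epsilon)^{\Theta(d)}$ features on-policy and an essentially tabular actor off-policy.

These bounds do not say that linear CMDPs are hard to learn, and they do not apply to features that adapt to the data. Theorem 1 also uses a consistency bound at the first iteration, so it does not cover untruncated off-policy critics that control only the cumulative evaluation error. That case, and the exact exponent at polynomial horizons, are not settled here.

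## A Related Works

**Table A.** Actor dimension in two-action linear CMDPs. The first row is in the regime of Corollary 3(b). The other rows take $\tau=\Theta(\epsilon)$ and $\epsilon$ small.

| Critic and fit | Requirement | Necessary | Sufficient |
|---|---|---|---|
| Any critic, any fit, on-policy | Nontrivial master bound | $\exp(\Omega(\sqrt d))$ | $\exp(\widetilde O(\sqrt d))$ |
| Any truncated optimistic critic, coreset | An $\epsilon$-optimal iterate | $\epsilon^{-\Omega(d)}$ | |
| Elliptical critic, coreset, on-policy | An $\epsilon$-optimal iterate | $(d/\epsilon)^{\Omega(d)}$ | $(d/\epsilon)^{O(d)}$ |
| Elliptical critic, coreset, off-policy, $d=5$ | An $\epsilon$-optimal iterate | $\Omega(\lvert\mathcal S\rvert)$ | Tabular actor |

**Optimism with a fixed actor.** The closest works are Lin et al. (2026a), who fit a log-linear actor to an optimistic critic on a coreset, and Tran et al. (2026), who extend this to CMDPs and to action differences. Lin et al. (2026b) use a coreset fit for concave utilities and note that richer features increase the sample complexity. In these works the expressiveness of the actor is a hypothesis. Our results determine its cost for the framework of Tran et al. Conditions of the form (i)–(iii), and the stagewise data splitting in Theorem 2, go back to Liu et al. (2023).

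**Optimism with data-dependent features.** Sherman et al. (2024) and Cassel and Rosenberg (2024) identify truncation as the obstacle to compact policies. The latter also explain that untruncated estimates can grow exponentially with the horizon. Both obtain compact policies through representations that depend on an empirical covariance, as do Yu et al. (2026) for CMDPs. Theorem 1 proves a trade-off of this kind for all critics when the features are fixed.

**Approximation without online exploration.** Lu et al. (2026) prove last-iterate bounds for log-linear policies in terms of a transfer error. Li et al. (2026) study the mismatch between actor and critic offline. In our examples the true action values are exactly linear, so the mismatch is caused by exploration alone.

**Lower-bound techniques.** Du et al. (2020) and Lattimore et al. (2020) prove statistical lower bounds under misspecification. Wang et al. (2021) amplify errors geometrically across stages in offline evaluation. Our bounds concern representation in a model class that is statistically easy.

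The Fourier estimate in Lemma 8 is the pattern matrix method of Sherstov (2011), applied to the degree bound of Nisan and Szegedy (1994). Its square root is the one in Razborov's (2003) bound for set disjointness. We add a one-sided form of the estimate and the reduction from the oracle conditions. Linearising a clipped function by polynomial approximation, as in Theorem 2, is familiar from supervised learning (e.g., Goel et al., 2017).

## B Proofs for Section 3

We first show that every small linear space leaks from some subcube. We then build CMDPs around that subcube and iterate the leakage over stages. The upper bound follows.

### B.1 Leakage from a subcube

Let $n\ge1$, $\ell=\sqrt{n/6}$ and $Y=\{-1,1\}^{[n]\times\{1,2\}}$. For $m\in\{1,2\}^n$ and $w\in\{-1,1\}^n$, define

$$z_i(y)=\frac{1-w_i\,y_{i,m_i}}2\in\{0,1\},\qquad F=\{y\in Y:z(y)=0\}.$$

Write $\mathbb E_F$ for the uniform average over $F$. In this subsection, inner products and $\|\cdot\|_2$ refer to the uniform probability measure on $Y$.

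**Lemma 8 (Leakage).** *Let $\mathcal L$ be a linear space of real functions on $Y$ with $\kappa:=\sqrt{2^{-\ell}\dim\mathcal L}\le1/3$. There are a pair $(m,w)$ and a distribution $\sigma$ with support exactly $Y\setminus F$ such that the following holds. If $f\in\mathcal L$, and $D:Y\to\mathbb R$ satisfies $D\le f$ on $F$ and $D=f$ off $F$, then*

$$\mathbb E_FD\le3\,\mathbb E_\sigma|D|+3\kappa\|D\|_\infty .$$

*Proof.* Nisan and Szegedy (1994) show that every real polynomial of degree less than $\sqrt{n/6}$ has uniform distance at least $1/3$ from $\mathbf 1\{z=0\}$ on $\{0,1\}^n$. By $\ell_\infty$–$\ell_1$ duality, there is $\zeta:\{0,1\}^n\to\mathbb R$ orthogonal to all these polynomials, with $\sum_z|\zeta(z)|=1$ and $\zeta_0:=\zeta(0)\ge1/3$. Orthogonality to constants gives $\zeta_0\le1/2$.

*Choice of the subcube.* Put $g(y)=2^n\zeta(z(y))$. Its Fourier expansion is

$$g(y)=\sum_{U\subseteq[n]}c_U\prod_{i\in U}w_i\,y_{i,m_i},\qquad c_U=\sum_z\zeta(z)(-1)^{\sum_{i\in U}z_i}.$$

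Here $|c_U|\le1$, and $c_U=0$ when $|U|<\ell$. Draw $(m,w)$ uniformly. For any function $b$ on $Y$, averaging over $w$ removes the cross terms, so

$$\mathbb E_{m,w}\langle g,b\rangle^2=\sum_Uc_U^2\,\mathbb E_m\,\widehat b\big(\{(i,m_i):i\in U\}\big)^2\le2^{-\ell}\|b\|_2^2 .$$

The inequality holds because each index set arises from at most one $U$, and then with probability $2^{-|U|}$. Summing over an orthonormal basis of $\mathcal L$ gives a pair $(m,w)$ for which the projection of $g$ onto $\mathcal L$ has norm at most $\kappa$. Fix this pair. Then $\langle g,f\rangle\le\kappa\|f\|_2$ for all $f\in\mathcal L$.

*One-sided comparison.* The function $f-D$ is nonnegative and supported on $F$, where $g=2^n\zeta_0$. Since $|Y|=4^n$,

$$\langle g,f-D\rangle=\zeta_0\,2^{-n}\sum_y(f-D)(y)\ge\zeta_0\|f-D\|_2\ge\kappa\|f-D\|_2 .$$

Hence $\langle g,D\rangle\le\kappa\|f\|_2-\kappa\|f-D\|_2\le\kappa\|D\|_\infty$.

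Let $\sigma_0$ be the distribution proportional to $|g|$ on $Y\setminus F$. Then

$$\langle g,D\rangle\ge\zeta_0\,\mathbb E_FD-(1-\zeta_0)\,\mathbb E_{\sigma_0}|D|.$$

Since $\zeta_0\ge1/3$, we obtain $\mathbb E_FD\le2\,\mathbb E_{\sigma_0}|D|+3\kappa\|D\|_\infty$. Take $\sigma=\frac23\sigma_0+\frac13\mathrm{Unif}(Y\setminus F)$. ∎

### B.2 Proof of Theorem 1

**Template.** Let $n=\lfloor(d-5)/8\rfloor$, $\mathcal S=Y\cup\{s_1\}$, $\mathcal A=\{+,-\}$ and $c=0$. Both pairs $(s_1,\pm)$ have the first unit vector as their feature. Each action $a$ has its own block of $2n+1$ further coordinates. The feature $\phi(y,a)$ equals

$$\big(1/\sqrt2,\ y/(2\sqrt n)\big)$$

in that block and vanishes elsewhere. All features have norm one, and unused coordinates are zero.

Fix an instantiation satisfying (5), and put $L=\lceil\log_2(8NH)\rceil\ge3$. If $J\le1$, the second alternative is trivial. So assume $J\ge2$, which gives $H\ge2L+1$, and assume that the first alternative fails. Let

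$$\mathcal L=\big\{y\mapsto\langle\varphi(y,+)-\varphi(y,-),\omega\rangle:\omega\in\mathbb R^{d_{\rm a}}\big\}.$$

Then $\kappa(1+B)\le1/3$, and Lemma 8 supplies $z$, $F$ and $\sigma$.

**Models.** All rewards are deterministic and all utilities equal one. Call $h$ a *reset stage* if $h\equiv1\pmod L$. The model $M_0$ is as follows, for every $y\in Y$.

| Stage | Pair | Next state | Reward |
|---|---|---|---|
| reset | $(s_1,\pm)$ | $\mathrm{Unif}(F)$ | 0 |
| reset | $(y,\pm)$ | $\sigma$ | 1 |
| other | $(y,+)$ | $\mathrm{Unif}(F)$ | 0 |
| other | $(y,-)$ and $(s_1,\pm)$ | $s_1$ | 0 |

For $i\in[n]$ and $b\in\mathcal A$, the model $M_{i,b}$ differs from $M_0$ only at states with $z_i(y)=1$. At such a state, at every stage, both actions lead to $\sigma$, and action $a$ has reward $\mathbf 1\{a=b\}$.

These models are linear. Let $P_h^a$ be the next-state law of $(y,a)$ in $M_0$, which does not depend on $y$. In $M_{i,b}$,

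$$P_h(\cdot\mid y,a)=\tfrac12(P_h^a+\sigma)+\tfrac12w_i\,y_{i,m_i}(P_h^a-\sigma).$$

Thus $\mu_h$ has at most two nonzero coordinates in each block, with total variations at most $\sqrt2$ and $2\sqrt n$. The sum of the squared total variations is at most $1+2(2+4n)=8n+5\le d$. The same bound holds for the reward and utility parameters, and for $M_0$.

**One output serves all models.** The first policy $\pi^1$ is uniform. In $M_0$, the state lies in $Y$ immediately after each reset stage. It is still in $Y$ at the next reset stage with probability $p=2^{-(L-1)}\le1/(4NH)$. This is the only way to earn reward or to leave $F\cup\{s_1\}$.

Hence $V_r^{\pi^1}\le Hp\le1/4$ in $M_0$. Moreover, the event $E$ that the first batch stays in $F\cup\{s_1\}$ has probability at least $1-NHp\ge3/4$.

The $2n+1$ models agree on $F\cup\{s_1\}$. The joint law of the batch and the algorithm's randomness, restricted to $E$, is therefore the same in all of them. Let $\mathcal G_M$ be the event that the first-iteration outputs satisfy (i)–(iv) with respect to model $M$. Then

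$$\mathbb P_{M_0}(E\setminus\mathcal G_M)=\mathbb P_M(E\setminus\mathcal G_M)\le\delta.$$

Since $(2n+1)\delta\le1/4$, some outcome lies in every $\mathcal G_M$. Fix its critic $Q=Q^1$ and its actor parameters $\omega^2$.

**Consequences of the critic conditions.** As $\lambda_1=0$, we have $\tilde r_1=r+\tau\log2$. Define

$$q_h=Q_h-(H+1-h)\tau\log2,\qquad v_h=\tfrac12\big(q_h(\cdot,+)+q_h(\cdot,-)\big),\qquad\Delta_h=q_h(\cdot,+)-q_h(\cdot,-),$$

with $v_{H+1}=0$. Put $A_h=\mathbb E_Fv_h$ and $R_h=\mathbb E_\sigma v_h$.

Optimism reads $q_h\ge r_h+P_hv_{h+1}$ in every model, so $q_h\ge0$ by backward induction. Boundedness gives $\frac12Q_h^2\le C$. Thus $0\le q_h\le B$ and $|\Delta_h|\le B$.

If $y\notin F$, choose $i$ with $z_i(y)=1$. Optimism in $M_{i,+}$ and $M_{i,-}$ gives $q_h(y,\pm)\ge1+R_{h+1}$. Since $v_h=\min_aq_h(\cdot,a)+|\Delta_h|/2$,

$$R_h\ge1+R_{h+1}+\tfrac12\mathbb E_\sigma|\Delta_h|.\tag{6}$$

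Optimism in $M_0$, together with $v_h=q_h(\cdot,+)-\Delta_h/2$, gives

$$A_h\ge\begin{cases}1+R_{h+1}&\text{at reset stages},\\ A_{h+1}-\frac12\mathbb E_F\Delta_h&\text{at other stages}.\end{cases}\tag{7}$$

Let $t_j=jL+2$ for $1\le j\le J$, so that $t_J\le H+1$. Under $\pi^1$ in $M_0$, the state at stage $t_j$ has law $(1-p)\mathrm{Unif}(F)+p\sigma$. Iterating optimism gives $v_1(s_1)\ge(1-p)A_{t_j}$. Consistency gives $v_1(s_1)\le V_r^{\pi^1}+\beta\le5/4$. Therefore

$$A_{t_j}\le3.\tag{8}$$

**Consequences of the projection condition.** Every policy has $V_u^\pi-c=H>0$, so $\lambda_\tau^\star=0$ in all the models. Hence $\pi_\tau^\star$ maximises the entropy-regularised reward. At every stage and state that some policy can reach, it is the softmax at temperature $\tau$ of the soft-optimal action values.

Fix a non-reset stage $h$ with $t_1\le h\le JL$. We compute $\pi_\tau^\star$ in two cases.

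- *Model $M_0$, state $y\in F$.* This state is reachable at stage $h$. All states of $Y$ have the same soft-optimal value; let $W_t$ be its excess over the value of $s_1$ at stage $t$. Then $W_t=1$ at reset stages, and $W_t\ge W_{t+1}-\tau\log2$ at other stages. The log-odds of action $+$ are $W_{h+1}/\tau\ge1/\tau-L\ge H-L\ge4$.
- *Model $M_{i,b}$, state $y$ with $z_i(y)=1$.* This state is reachable at every stage from $t_1$ onwards, because $\sigma$ has full support on $Y\setminus F$. Its two actions have the same transitions. The log-odds of action $b$ are therefore $1/\tau\ge4$.

The log-odds of $+$ are $\eta\Delta_h(y)$ under $\widetilde\pi^2$. Under $\pi^2$ they are $\eta f_h(y)$ for some $f_h\in\mathcal L$. For $p^\star=\pi_{\tau,h}^\star(+\mid y)$, the map $t\mapsto\mathrm{KL}(p^\star\|\operatorname{sig}(t))$ is convex with derivative $\operatorname{sig}(t)-p^\star$. Condition (iv) thus implies

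$$\big(\operatorname{sig}(\eta\Delta_h(y))-p^\star\big)\big(f_h(y)-\Delta_h(y)\big)\le\epsilon_{\rm act}\le\tfrac14 .$$

Now $|\eta\Delta_h|\le1$ and $\operatorname{sig}(4)-\operatorname{sig}(1)>1/4$. Using $M_0$ on $F$, and both $M_{i,+}$ and $M_{i,-}$ off $F$, we obtain

$$f_h\ge\Delta_h-1\ \text{ on }F,\qquad|f_h-\Delta_h|\le1\ \text{ on }Y\setminus F.$$

Apply Lemma 8 with $D=\Delta_h-1$ on $F$ and $D=f_h$ off $F$. Since $\|D\|_\infty\le1+B$ and $\kappa(1+B)\le1/3$,

$$\mathbb E_F\Delta_h\le3\,\mathbb E_\sigma|\Delta_h|+5.\tag{9}$$

**Geometric growth.** At each such stage, (6), (7) and (9) give

$$A_h+3R_h\ge A_{h+1}+3R_{h+1}.$$

At the reset stage $h=t_{j+1}-1$, (6) and (7) give $A_h+3R_h\ge4(1+R_{t_{j+1}})$. Chaining these inequalities and using (8),

$$3(1+R_{t_j})\ge A_{t_j}+3R_{t_j}\ge4(1+R_{t_{j+1}}),\qquad1\le j<J.$$

Finally, $R_{t_J}\ge0$ and $R_{t_1}\le B$. Hence $1+B\ge(4/3)^{J-1}$. ∎

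### B.3 Proof of Theorem 2

We use three standard facts. Below, $\Sigma$ is the identity plus the Gram matrix of $N_0$ independent, identically distributed feature vectors of norm at most one.

1. *Ridge confidence* (Abbasi-Yadkori et al., 2011, Theorem 2). Suppose the responses lie in $[0,U]$ and have conditional mean $\langle\phi,\theta\rangle$, with $\|\theta\|_2\le U\sqrt d$. With probability at least $1-\delta'$, the ridge estimate satisfies $\|\widehat\theta-\theta\|_\Sigma=O(U\sqrt{d\log(2N_0/\delta')})$.
2. *Expected width* (Tran et al., 2026, Appendix D.2). With probability at least $1-\delta'$, a fresh feature vector satisfies $\mathbb E\|\phi\|_{\Sigma^{-1}}=O(\sqrt{d\log(2d/\delta')/N_0})$.
3. *Jackson's theorem* (see Timan, 1963). A function on $[-1,1]^2$ that is $\Lambda$-Lipschitz in each variable is uniformly within $O(\Lambda/D)$ of a polynomial of degree at most $D$ in each variable.

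**Construction.** Condition on the history before iteration $k$. Split the $N=HN_0$ trajectories into $H$ equal groups, and use group $h$ only for stage $h$. Put $\iota=\log(8dIHKN_0/\delta)$ and $\gamma=\beta/(4H)$. Let $\alpha$ be a sufficiently large constant multiple of $HS\sqrt{d\iota}$.

Proceed backwards, maintaining $0\le V_h^k\le(H+1-h)S$. At stage $h$, regress the observed value of $r+\lambda_k^\top u+V_{h+1}^k(s')$ on $\phi$. The responses lie in $[0,U_h]$, where $U_h=(H-h)S+1+I\lambda_{\max}\le HS$. Their conditional mean is $\langle\phi,\theta\rangle$ with $\|\theta\|_2\le U_h\sqrt d$. Project the ridge estimate $\widehat\theta$ onto the ball of radius $2\alpha$, and define

$$\Gamma(x,t)=\mathrm{Truncate}_{[0,U_h]}(2\alpha x+\alpha|t|),\qquad(x,t)\in[-1,1]^2 .$$

Apply fact 3 with error $\gamma$, which needs degree $D=O(\alpha/\gamma)$. Take the even part in $t$ and add $\gamma$. This yields a polynomial $p_h$, even in $t$, with $\Gamma\le p_h\le\Gamma+2\gamma$. Set

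$$Q_h^k=\tau\psi_{k,h}+p_h\Big(\frac{\langle\phi,\widehat\theta\rangle}{2\alpha},\ \|\phi\|_{\Sigma^{-1}}\Big).$$

Then $0\le V_h^k\le\tau\log|\mathcal A|+U_h+1=(H+1-h)S$, as required. Let $V_{u_i}^k$ be the empirical mean of the total utility over the batch.

**Optimism and consistency.** The function $V_{h+1}^k$ is independent of group $h$. By a union bound, facts 1 and 2 hold for all $(k,h)$ with probability at least $1-\delta/2$. On this event $\|\widehat\theta-\theta\|_\Sigma\le\alpha$, so the projection is inactive and

$$0\le Q_h^k-\tilde r_{k,h}-P_hV_{h+1}^k\le2\alpha\|\phi\|_{\Sigma^{-1}}+2\gamma .$$

This proves (i). Summing expectations along $\pi^k$ bounds the evaluation error by $O(H\alpha\sqrt{d\iota/N_0})+\beta/2$. This is at most $\beta$ for $N_0=O(d^2H^4S^2\iota^2/\beta^2)$. With this batch size, Hoeffding's inequality gives the utility part of (ii) with probability at least $1-\delta/2$.

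**Boundedness.** For $a\sim\pi_h^k(\cdot\mid s)$, let $X=\max\{0,\psi_{k,h}(s,a)-\log|\mathcal A|\}$. Then $\mathbb P(X>t)\le e^{-t}$ and $0\le Q_h^k\le2HS+X$. Since $\eta HS\le1/4$, the sum in (iii) is at most

$$e^{1/2}\int_0^\infty(2HS+t)^2e^{-3t/4}\,dt=O(H^2S^2).$$

**Actor.** Since $p_h$ is even in $t$, the function $Q_h^k-\tau\psi_{k,h}$ is a polynomial in $\phi$ of total degree at most $2D$. Let $\varphi$ list the monomials of degree at most $2D$, scaled to have norm at most one. It does not depend on the data, and $d_{\rm a}\le(d+1)^{2D}$.

Up to a function of the state, $\psi_{k,h}=-\langle\varphi,\omega_h^k\rangle$. The ideal update is therefore log-linear, and choosing it gives $\epsilon_{\rm act}=0$. Finally, $D=O(H^2S\sqrt{d\iota}/\beta)$. ∎

### B.4 Proof of Corollary 3

**Lower bounds.** If $\mathrm{Err}\le1/2$, then $\tau\le1/\lambda_{\max}\le1/H$ and $\bar\Phi\le1/8$. Reading off the terms of $\bar\Phi$, and using $G_\tau\ge1$ and $\Phi_0\ge1/2$, gives

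$$\beta,\epsilon_{\rm act}\le\tfrac18,\qquad\eta\le\tfrac14,\qquad\eta C\le\tfrac14,\qquad\eta\tau(K-1)\ge1 .$$

Thus (5) holds and $B\le1/\eta\le K$.

The first alternative of Theorem 1 gives $36\,d_{\rm a}K^2\ge2^\ell$. The second gives $H\le(J+1)L=O(\log(2K)\log(8NH))$. Part (a) follows. In part (b), the second alternative would give $H=O(\log^2d)$, which is false for large $d$. Hence $\log d_{\rm a}=\Omega(\sqrt d)$.

**Upper bound.** For a target $\epsilon\le1/2$ and a small absolute constant $c_0$, choose

$$\tau=\frac\epsilon{\lambda_{\max}},\quad\beta=\frac{c_0\tau\epsilon^2}{H^3S},\quad\eta=\frac{c_0\tau\epsilon^2}{H^6S^2},\quad K=1+\Big\lceil\frac1{\eta\tau}\log\frac{H^3\Phi_0}{c_0\epsilon^2}\Big\rceil .\tag{10}$$

If $C=O(H^2S^2)$ and $\epsilon_{\rm act}\le c_0\tau\epsilon^2/H^4$, every term of $\bar\Phi$ is $O(c_0\epsilon^2/H^3)$. So (1) gives $\mathrm{Err}\le\epsilon$.

Take $\epsilon=1/2$ in the regime of part (b). Then $S$, $K$ and $1/\beta$ are polylogarithmic in $d$. Theorem 2 gives $NK=\widetilde O(d^2)$ and $\log d_{\rm a}=\widetilde O(\sqrt d)$. ∎

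## C Proofs for Section 4

Both lower bounds use one family of CMDPs. We first show that the fit barely moves when the critic is informative at a single state. We then show that truncation and optimism produce this situation.

### C.1 A two-stage family

Let $Z$ be a finite subset of the unit ball of $\mathbb R^{d-2}$. Take $\mathcal S=Z\cup\{s_1\}$, $\mathcal A=\{+,-\}$, $H=2$, $c=0$, and

$$\phi(s_1,\pm)=\phi(z,+)=(1,0,0),\qquad\phi(z,-)=(0,1,z)/\sqrt2 .$$

For $w\in Z$, the model $M_w$ has $\mu_h=(1,\sqrt2,0)\,\delta_w$, so every transition leads to $w$. First-stage rewards vanish, $\upsilon_{r,2}=(1,\sqrt2(1-4\epsilon),0)$, and $u=r$. Observations are noiseless. All parameter norms are at most $\sqrt3$.

At stage two, action $+$ earns $1$ and action $-$ earns $1-4\epsilon$. The reward gap of a policy is therefore $4\epsilon\,\pi_2(-\mid w)$. Since $c=0$ and $V_u^k\ge0$, the multiplier stays at zero.

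Call a run in $M_w$ *saturated* if, for every $k<K$,

$$Q_r^k(w,-)\in[1-4\epsilon,1],\qquad Q_r^k=1\ \text{at every other pair}.$$

**Lemma 9 (Saturated runs fail).** *Let $W\subseteq Z$ with $|W|>\mathfrak m$. There is $w\in W$, determined before the run, such that every saturated run in $M_w$ fails.*

*Proof.* Put $x_s=\varphi(s,+)-\varphi(s,-)$, and let $\rho(s)$ be the total weight of the triplets $(s,+,-)$ and $(s,-,+)$. Triplets with equal actions do not contribute to (4). Define

$$G=\sum_s\rho(s)x_sx_s^\top,\qquad\mathrm{lev}(s)=\rho(s)\,x_s^\top G^\dagger x_s .$$

Then $\sum_s\mathrm{lev}(s)=\operatorname{rank}G\le d_{\rm a}$, and at most $|\mathcal D_{\rm exp}|$ states have positive leverage. Since $|W|>\mathfrak m$, some $w\in W$ satisfies $4\epsilon T\,\mathrm{lev}(w)\le1$.

Write $\omega^k$ for the second-stage parameter. In a saturated run in $M_w$, (2) gives

$$Q_2^k(s,+)-Q_2^k(s,-)=g_k\mathbf 1\{s=w\}-\tau\langle x_s,\omega^k\rangle,\qquad g_k\in[0,4\epsilon].$$

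The normal equations of (4) are

$$G(\omega^{k+1}-\omega^k)=\eta g_k\rho(w)x_w-\eta\tau G\omega^k .$$

Multiply by $x_w^\top G^\dagger$ and use $x_w\in\operatorname{range}G$. The log-odds $f_k=\langle x_w,\omega^k\rangle$ then satisfy

$$f_{k+1}=(1-\eta\tau)f_k+\eta g_k\,\mathrm{lev}(w),\qquad f_1=0 .$$

Hence $f_k\le4\epsilon T\,\mathrm{lev}(w)\le1$ for all $k\le K$. The reward gap is at least $4\epsilon/(1+e)>\epsilon$. ∎

### C.2 Proof of Theorem 4

Let $n=\lfloor d/2\rfloor-1$ and $q=\lfloor(20\epsilon)^{-1/2}\rfloor\ge1$. For $t\in\{0,1/q,\dots,1\}^n$, put

$$z(t)=(t_1,t_1^2,\dots,t_n,t_n^2)/\sqrt{2n},$$

padded with a zero if $d$ is odd. Let $Z$ be the set of these points. Then $|Z|=(q+1)^n>\mathfrak m$. Take $w=z(t^\star)$ from Lemma 9 with $W=Z$.

For $i\in[n]$ and a grid value $j\ne t_i^\star$, let $M_w^{i,j}$ agree with $M_w$ except that

$$r_2(z(t),-)=1-\nu(t_i-j)^2,\qquad\nu=\frac{4\epsilon}{(t_i^\star-j)^2}\le4\epsilon q^2\le\frac15 .$$

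This reward lies in $[0,1]$. It is linear, with nonzero coefficients among $1$, $\sqrt2(1-\nu j^2)$, $4\sqrt n\,\nu j$ and $-2\sqrt n\,\nu$. Their squares sum to at most $3+20n\nu^2\le2n+2\le d$.

Only $w$ is visited at stage two, and its rewards are unchanged. The whole run therefore has the same law in $M_w$ and in each of the $nq$ alternatives. With probability at least $1-(nq+1)\delta\ge1-d\delta/\sqrt\epsilon$, the critic is optimistic for all these models at once.

On this event, take $t\ne t^\star$, choose $i$ with $t_i\ne t_i^\star$, and set $j=t_i$. Optimism for $M_w^{i,j}$ gives $Q_r^k(z(t),-)\ge1$. Optimism for $M_w$ gives the required lower bounds at the remaining pairs. Since $Q_r^k\le1$, the run is saturated, and it fails by Lemma 9. ∎

### C.3 Proofs of Theorem 5 and Corollary 6

**Template.** For any integer $j_0\ge0$, let $Z=Z_0\cup\dots\cup Z_{j_0}$, where

$$Z_j=\Big\{\frac{2^{-j}}{\sqrt d}(1,i_1,\dots,i_{d-3}):i_1,\dots,i_{d-3}\in\{0,\dots,2^j-1\}\Big\}.$$

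These points lie in the unit ball. We have $|Z_j|=2^{j(d-3)}$ and $|Z_{j_0}|\ge|\mathcal S|/2$. Each point of $Z_j$ is at distance at least $2^{-j-1}/\sqrt d$ from every other point of $Z$.

**Saturation.** In $M_w$ the observations are noiseless, so $\widehat\theta=\upsilon_{r,2}-\Sigma^{-1}\upsilon_{r,2}$. Since $\|\upsilon_{r,2}\|_{\Sigma^{-1}}\le\sqrt3\le\alpha/2$,

$$\langle\phi,\widehat\theta\rangle+\alpha\|\phi\|_{\Sigma^{-1}}\ge r_2+\tfrac\alpha2\|\phi\|_{\Sigma^{-1}} .\tag{11}$$

The matrix $\Sigma$ acts as the identity on the orthogonal complement of the span of $\phi(w,+)$ and $\phi(w,-)$. Thus $\|\phi(z,-)\|_{\Sigma^{-1}}$ is at least the distance from $\phi(z,-)$ to that span, which gives

$$\|\phi(z,-)\|_{\Sigma^{-1}}^2\ge\frac{(1+\|z\|^2)(1+\|w\|^2)-(1+\langle z,w\rangle)^2}{2(1+\|w\|^2)}\ge\frac{\|z-w\|^2}4 .$$

By (11), every run in $M_w$ is saturated if $\|z-w\|\ge16\epsilon/\alpha$ for all $z\ne w$. This holds for every $w\in Z_j$ whenever $2^j\le X:=\alpha/(32\epsilon\sqrt d)$.

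Our assumptions give $X\ge2$. For $j=\min\{j_0,\lfloor\log_2X\rfloor\}$,

$$|Z_j|\ge\min\big\{|\mathcal S|/2,\ (X/2)^{d-3}\big\}>\mathfrak m .$$

Lemma 9 with $W=Z_j$ proves Theorem 5. ∎

**Proof of Corollary 6.** Since $T\le1/\tau$, Theorem 5 gives

$$\frac{4\epsilon d_{\rm a}}\tau\ge\min\Big\{\frac{|\mathcal S|}2,\ \Big(\frac\alpha{64\epsilon\sqrt d}\Big)^{d-3}\Big\}.$$

Part (a) follows from $\alpha\ge d$. In part (b), $\alpha^2\ge d_{\rm a}$, so the second entry of the minimum is at least $d_{\rm a}/(20480\,\epsilon^2)$. The left side is at most $d_{\rm a}/(25000\,\epsilon^2)$. The minimum must therefore equal $|\mathcal S|/2$. ∎

**Remark 10 (Constraint violation).** Replace the threshold by $c=1-\epsilon/2$, so that the Slater margin is $\epsilon/2$. The elliptical critic has $Q_u^k=Q_r^k$ in $M_w$. The multiplier therefore only scales $g_k$ in Lemma 9, by $1+\lambda_k\le1+\lambda_{\max}$. Theorem 5 then holds with $T$ replaced by $(1+\lambda_{\max})T$. In a failing run, every iterate has $V_u^{\pi^k}<1-\epsilon$ and violates the constraint by more than $\epsilon/2$.

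### C.4 Proof of Proposition 7

Use the parameters (10). Tran et al. (2026, Appendix D.2) show that their on-policy elliptical critic satisfies (i)–(iii) with $C=O(H^2S^2)$ once $N=\widetilde O(d^3H^4S^2/\beta^2)$. Neither $N$ nor the confidence radii depend on the actor.

At each stage, $\overline Q_h^k=Q_h^k-\tau\psi_{k,h}$ is a combination, with weights $(1,\lambda_k,\tau)$, of truncated functions $\langle\phi,\widehat\theta\rangle+\alpha\|\phi\|_{\Sigma^{-1}}$. The normal equations give $\|\widehat\theta\|_2\le NH\log(2e)$. Hence $\overline Q_h^k$ is a $\Lambda$-Lipschitz function of $\phi$, for a deterministic $\Lambda=\mathrm{poly}(d,1/\epsilon)$ with $\Lambda\ge1$.

For $\nu\in(0,1)$, partition the unit ball into at most $(3/\nu)^d$ cells of diameter at most $2\nu$. Let the *type* of a state be the pair of cells containing $\phi(s,+)$ and $\phi(s,-)$. Let $\varphi(s,+)$ be the indicator vector of the type of $s$, and put $\varphi(s,-)=0$. Let the coreset contain one triplet $(s,+,-)$ for each type that occurs, with positive weight.

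The fit (4) reproduces the ideal log-odds at these representatives. The current log-odds and the entropy difference are constant on each type. The action difference of $\overline Q_h^k$ varies by at most $4\Lambda\nu$ on each type. Thus the fitted and ideal log-odds differ by at most $4\eta\Lambda\nu$ at every state.

The divergence in (iv) is 1-Lipschitz in the log-odds, so (iv) holds with $\epsilon_{\rm act}=4\Lambda\nu$. Choose $\nu=c_0\tau\epsilon^2/(4\Lambda H^4)$. Then $\mathrm{Err}\le\epsilon$ by Appendix B.4, and

$$\log d_{\rm a}\le2d\log(3/\nu)=O\big(d\log(d/\epsilon)\big).\qquad∎$$
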